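# Computational Analysis of Label Distribution Learning from Votes: A Time–Vote Trade-off for Full-Rank ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distributions are often collected by letting $K$ annotators vote on each instance. One vote gives ordinary classification, and infinitely many give *label distribution learning* (LDL). This paper studies how the computational cost of learning depends on $K$. The target is a three-layer softmax ReLU network with $m$ labels whose output matrix has full column rank. The dimension, the weights, a left inverse of the output matrix and the inverse accuracy are polynomially bounded in $m$, and all description degrees are within a constant factor of $1/m$. The input distribution is arbitrary.

Statistically, one vote per instance is enough. Computationally, there are three regimes. For $K\le c\log m$, statistical query algorithms need cost $2^{m^{\Omega(1)}}$ even to classify. For $C\log m\le K\le m/2^{C(\log\log m)^2}$, their optimal cost is $m^{\Theta(\log(m/K))}$. For $K\ge m\log m$, polynomial time suffices. Under the subexponential hardness of learning with errors, the middle bound holds for all algorithms, up to a factor $\log\log m$ in the exponent.

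## Introduction

Single-label learning attaches one label to an instance. Label distribution learning (Geng 2016) attaches a description degree to every label, and learns the map from instances to these distributions. Wang and Geng (2019) began its theory. They proved risk bounds for three algorithms, including the three-layer softmax network AA-BP, and showed that a good estimate of the label distribution yields a good classifier. In this sense LDL dominates classification.

Their analysis leaves open what the richer supervision buys. The risk bound for AA-BP applies equally to one-hot targets, so it does not separate label distributions from single labels. Moreover, in applications such as crowd opinion prediction (Geng and Hou 2015), a label distribution is a histogram of finitely many votes. One would like to know how many votes it takes before the histogram has the power of a label distribution.

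We study this question for AA-BP networks with ReLU units and a well-conditioned output matrix of full column rank, so that labels outnumber hidden units. For these networks, votes buy running time. The contributions are as follows.

1) We give an algorithm that works under every input distribution. If all description degrees are of order $1/m$, it runs in quasi-polynomial time with $O(\log m)$ votes per instance, although almost every label then receives no vote. Its time falls to polynomial at $m\log m$ votes.

2) We prove that this trade-off is optimal among statistical query (SQ) algorithms throughout the middle range of Table 1. Below $c\log m$ votes their cost jumps to $2^{m^{\Omega(1)}}$. These bounds hold for classification alone, with uniform Boolean inputs.

3) Assuming subexponential hardness of learning with errors (LWE), we prove nearly the same middle bound for all algorithms. In particular, polynomial time requires $m^{1-o(1)}$ votes per instance, however many instances are available.

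**Table 1:** Cost of learning $2$-balanced networks in $\mathcal F(m,m,m)$ to accuracy $m^{-2}$ (defined in *Preliminary*).

| Votes per instance | Upper bound | SQ lower bound | Lower bound under LWE |
|---|---|---|---|
| $K\le c\log m$ | $2^{m^{O(1)}}$ | $2^{m^{\Omega(1)}}$ | $2^{m^{\Omega(1/\log 2K)}}$ if $K\le \frac{c\log m}{\log\log m}$ |
| $C\log m\le K\le m/2^{C(\log\log m)^2}$ | $m^{O(\log(m/K))}$ | $m^{\Omega(\log(m/K))}$ | $m^{\Omega(\log(m/K)/\log\log m)}$ |
| $K\ge m\log m$ | $m^{O(1)}$ | | |

We first review related work and fix notation. We then prove the upper bounds, followed by the lower bounds. Three technical proofs are placed in the appendices.

## Related Work

Work on the benefit of soft labels is mostly statistical. Menon et al. (2021) explain it by variance reduction, Zhao and Zhu (2023) give minimax rates over finite domains, and Cheng, Asi, and Duchi (2022) study estimation from several labelers. Separations between soft and hard labels are known for particular methods, namely gradient descent (Mandal, Lin, and Srikant 2024) and rotation invariant algorithms (Ghosh et al. 2026). Kohli (2026) studies the required number of annotators empirically.

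Networks with a full-rank output matrix were studied by Bakshi, Jayaram, and Woodruff (2019) and Ge et al. (2019). Their polynomial-time algorithms observe real-valued outputs, possibly with additive noise, and need Gaussian or symmetric inputs. For arbitrary inputs, the algorithm of the former is exponential in the width. Some condition on the output matrix is needed: if local pseudorandom generators with polynomial stretch exist, scalar-output networks with $\omega(1)$ hidden units cannot be learned efficiently even from exact outputs (Daniely and Vardi 2021).

Several of our tools come from elsewhere. Identifying a function by its low-order moments goes back to Chow (1961). Writing a nonsmooth function as the minimizer of a polynomial, with a sum-of-squares certificate, follows Henrion, Korda, and Lasserre (2023). Our moment matching iteration is the perceptron update in the form known as herding (Welling 2009). Estimating a logarithm from counts, by harmonic numbers or by polynomial approximation, is standard in entropy estimation (Grassberger 1988; Jiao et al. 2015; Wu and Yang 2016).

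The lower bounds use the orthogonality argument of Blum et al. (1994), periodic ridge functions as in Song et al. (2017), and a change of frequency in the spirit of Brakerski et al. (2013) and Gupte, Vafa, and Vaikuntanathan (2022). The new ingredient is a family of networks in which the logarithms of the description degrees reveal every hidden unit, while products of logarithmically many description degrees contain only constants and high frequencies.

## Preliminary

Let $\mathcal X=[-1,1]^d$ and $\mathcal Y=\{y_1,\dots,y_m\}$. The label distribution function is $\eta_j(\mathbf x)=\mathbb P(y_j\mid\mathbf x)$. An *example with $K$ votes* consists of $\mathbf x\sim\mathcal D$ and a sequence $\mathbf y$ of $K$ labels drawn independently from $\eta(\mathbf x)$. The distribution $\mathcal D$ is unknown. In statements about time, inputs are rationals of polynomial length, and the time to evaluate the output is included. We write $\log$ for the binary logarithm, and $c,C$ for sufficiently small and large positive constants.

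Define the log-odds $\mathbf z(\mathbf x)\in\mathbb R^{m-1}$ by $z_j=\ln(\eta_j/\eta_m)$. Then $\eta=\mathrm{SF}(\mathbf z)$, the softmax of $(\mathbf z,0)$. Let $\sigma(u)=\max(u,0)$. For $B\ge1$, the class $\mathcal F(d,m,B)$ consists of all $\eta$ with

$$\mathbf z(\mathbf x)=\mathbf z_0+W\sigma(V\mathbf x+\mathbf v_0),\tag{1}$$

where $AW=I$ for some matrix $A$, and all entries of $\mathbf z_0,W,V,\mathbf v_0,A$ lie in $[-B,B]$. The number $k$ of hidden units is therefore less than $m$. We call $\eta$ *$\rho$-balanced* if $1/\rho\le m\eta_j(\mathbf x)\le\rho$ for all $j$ and $\mathcal D$-almost all $\mathbf x$.

The *excess error* of a classifier is its error probability minus that of the Bayes classifier.

**Lemma 1.** (Wang and Geng 2019, Theorem 9) *The classifier $\arg\max_j\hat\eta_j(\mathbf x)$ has excess error at most $\mathbb E\|\hat\eta(\mathbf x)-\eta(\mathbf x)\|_1$.*

Our upper bounds control the absolute loss and our lower bounds concern excess error, so both apply to both tasks. We also use

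$$\|\mathrm{SF}(\mathbf z)-\mathrm{SF}(\mathbf z')\|_1\le\|\mathbf z-\mathbf z'\|_\infty.\tag{2}$$

Indeed, the derivative of the softmax in a direction $\Delta$ has $\ell_1$ norm $\sum_j\eta_j|\Delta_j-\sum_i\eta_i\Delta_i|$. This is at most the standard deviation of $\Delta$ under $\eta$, hence at most $\|\Delta\|_\infty$.

An *SQ algorithm of cost $T$* (Kearns 1998) adaptively chooses at most $T$ functions $\varphi(\mathbf x,\mathbf y)\in[-1,1]$, and receives their expectations up to an adversarial error of $1/T$. A query sees all $K$ votes together. Such an algorithm can be run on $O(T^3\log T)$ examples. Learners must succeed with probability at least $2/3$.

For accuracy $\epsilon\in(0,1)$, put $P=dmB/\epsilon$. A grid on the parameters in Eq. (1) gives $2^{P^{O(1)}}$ candidates that approximate every target to any prescribed accuracy $P^{-O(1)}$. The sum-squared loss of a candidate $\hat\eta$ against one one-hot vote has expectation $\mathbb E\|\hat\eta-\eta\|_2^2$ plus a constant. By Hoeffding's inequality and a union bound, exhaustive search learns from $P^{O(1)}$ examples with $K=1$. This gives the first upper bound in Table 1, and shows that the obstacles below are computational.

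## Time Bounds for LDL from Votes

We show that the joint moments of $(\mathbf x,\mathbf z(\mathbf x))$ up to degree four determine the network, and that a predictor can be computed from them. Votes are then needed only to estimate these moments.

### Moment Plug-in Theorem

Put $R=3dm^2B^3$, so that $\|\mathbf z(\mathbf x)\|_\infty\le R$. Let $\phi(\mathbf x,\mathbf w)\in\mathbb R^N$ list the monomials of degree at most four in $\mathbf x$ and $\mathbf w\in\mathbb R^{m-1}$. Here $N\le(d+m)^4$.

Let $\mathcal E$ be the convex set of linear functionals $\tilde{\mathbb E}$ on polynomials in $\mathbf w$ of degree at most four such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2$, and every monomial has value in $[-R^4,R^4]$. It contains evaluation at $\mathbf z(\mathbf x)$ for each $\mathbf x$.

A *rule* is a map $\mathbf x\mapsto\tilde{\mathbb E}_{\mathbf x}\in\mathcal E$. Its *prediction* is $\hat{\mathbf z}(\mathbf x)=\tilde{\mathbb E}_{\mathbf x}\mathbf w$, and its *mismatch* is the vector

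$$\mathbb E\big[\tilde{\mathbb E}_{\mathbf x}\phi(\mathbf x,\cdot)-\phi(\mathbf x,\mathbf z(\mathbf x))\big].$$

**Theorem 2.** *Let $\eta\in\mathcal F(d,m,B)$ and $0<\kappa\le1$. If every coordinate of the mismatch of a rule is at most $\kappa$ in absolute value, then $\mathbb E\|\hat{\mathbf z}-\mathbf z\|_\infty\le9R^5\kappa^{1/8}$.*

*Proof.* For $0<\tau\le1$, let $\lambda=16R^4/\tau^3$ and $\Phi(u,h)=\lambda h^2(h-u)^2-Rh$. The appendices show that for $|u|\le R$ and all real $h$,

$$\Phi(u,h)-\Phi(u,\sigma(u))-(h-\sigma(u))^2+\tau\ge0.\tag{3}$$

Define the affine maps $\mathbf h(\mathbf w)=A(\mathbf w-\mathbf z_0)$ and $\mathbf r(\mathbf w)=\mathbf w-\mathbf z_0-W\mathbf h(\mathbf w)$. Let $(u,h)$ be one of the pairs $((V\mathbf x+\mathbf v_0)_i,h_i)$ or $(0,r_j)$. In each case $h(\mathbf z(\mathbf x))=\sigma(u(\mathbf x))$, and the coefficient vectors of $u$ and $h$ have $\ell_1$ norm at most $R$. Thus $F(\mathbf x,\mathbf w)=\Phi(u(\mathbf x),h(\mathbf w))$ has degree at most four and coefficient norm at most $4\lambda R^4+R^2\le65R^8/\tau^3$.

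Fix $\mathbf x$. The left side of Eq. (3) is a nonnegative quartic in one variable, so it is a sum of squares of polynomials of degree at most two. Substitute $h(\mathbf w)$ and apply $\tilde{\mathbb E}_{\mathbf x}$. Since $(\tilde{\mathbb E}p)^2\le\tilde{\mathbb E}p^2$ for affine $p$,

$$(h(\hat{\mathbf z})-h(\mathbf z))^2\le\tau+\tilde{\mathbb E}_{\mathbf x}F(\mathbf x,\cdot)-F(\mathbf x,\mathbf z).$$

The expectation of the right side is at most $\tau+65R^8\kappa/\tau^3$. Taking $\tau=\kappa^{1/4}$ gives $\mathbb E|h(\hat{\mathbf z})-h(\mathbf z)|\le9R^4\kappa^{1/8}$ for every pair. The theorem follows from

$$\hat{\mathbf z}-\mathbf z=W(\mathbf h(\hat{\mathbf z})-\mathbf h(\mathbf z))+\mathbf r(\hat{\mathbf z})$$

and $kB+m\le R$. □

### Moment Matching

**Theorem 3.** *There is $\nu=P^{-O(1)}$ with the following property. Let $\eta\in\mathcal F(d,m,B)$, and suppose we are given $\boldsymbol\mu$ with $\|\boldsymbol\mu-\mathbb E\phi(\mathbf x,\mathbf z(\mathbf x))\|_\infty\le\nu$. Then an SQ algorithm of cost and time $P^{O(1)}$, whose queries depend only on $\mathbf x$, finds $\hat{\mathbf z}$ with $\mathbb E\|\hat{\mathbf z}-\mathbf z\|_\infty\le\epsilon$.*

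*Proof.* The set $\mathcal E$ is bounded and is defined by linear constraints and one semidefinite constraint. The moments of the uniform distribution on $[0,1]^{m-1}$ form a strictly feasible rational point of polynomial length. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore finds, in deterministic polynomial time, a point of $\mathcal E$ minimizing a given linear function to within $1$.

Set

$$\kappa=\Big(\frac{\epsilon}{9R^5}\Big)^8,\quad G=4\sqrt NR^4,\quad J=\Big\lceil\frac{8G^2}{\kappa^2}\Big\rceil,\quad \nu=\frac1{2\sqrt NJG}.$$

Start from $\boldsymbol\theta_1=0$. In round $j=1,\dots,J$, let $\tilde{\mathbb E}_{j,\mathbf x}$ be the computed minimizer of $\langle\boldsymbol\theta_j,\tilde{\mathbb E}\phi(\mathbf x,\cdot)\rangle$. Obtain by queries a vector $\boldsymbol\mu_j$ within $\nu$ of $\mathbb E\tilde{\mathbb E}_{j,\mathbf x}\phi(\mathbf x,\cdot)$ in each coordinate. Put $\boldsymbol\theta_{j+1}=\boldsymbol\theta_j+\boldsymbol\mu_j-\boldsymbol\mu$.

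Let $\mathbf g_j$ be the mismatch of the $j$th rule. Evaluation at $\mathbf z(\mathbf x)$ is feasible, so $\langle\boldsymbol\theta_j,\mathbf g_j\rangle\le1$. We also have

$$\|\boldsymbol\mu_j-\boldsymbol\mu\|_2\le G,\qquad \|\boldsymbol\theta_j\|_2\le JG,\qquad \|\boldsymbol\mu_j-\boldsymbol\mu-\mathbf g_j\|_\infty\le2\nu.$$

Hence $\langle\boldsymbol\theta_j,\boldsymbol\mu_j-\boldsymbol\mu\rangle\le2$, and $\|\boldsymbol\theta_{J+1}\|_2^2\le J(4+G^2)\le2JG^2$. Each coordinate of the mismatch of the average of the $J$ rules is thus bounded in absolute value by

$$\|\boldsymbol\theta_{J+1}\|_2/J+2\nu\le\kappa.$$

Output the prediction of this average and apply Theorem 2. □

### Moments from Votes

**Theorem 4.** *Let $\eta\in\mathcal F(d,m,B)$ and let $\mathcal D$ be arbitrary. In each of the following cases, an SQ algorithm finds $\hat\eta$ with $\mathbb E\|\hat\eta-\eta\|_1\le\epsilon$.*

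*(a) If $\eta$ is $\rho$-balanced and $K\ge C\log P$, its cost and time are*

$$\Big(2+\frac{m\log P}{K}\Big)^{O(\log P)},$$

*where the constants depend only on $\rho$.*

*(b) If all description degrees are at least $\eta_{\min}$ and $K\ge C\eta_{\min}^{-1}\log P$, its cost and time are polynomial in $P$ and $1/\eta_{\min}$.*

*Proof.* By Theorem 3 and Eq. (2), it suffices to estimate each coordinate of $\mathbb E\phi(\mathbf x,\mathbf z(\mathbf x))$ within $\nu$. Fix one monomial. It is a known factor in $[-1,1]$, depending on $\mathbf x$, times a product of at most four log-odds. Votes beyond $Cm\log P$ in (a), or beyond the stated number in (b), may be discarded.

(a) Let $\Lambda(w)=-\sum_{i=1}^D(1-w/\rho)^i/i$. Its coefficient norm is at most $2^{D+1}$. On $[1/\rho,\rho]$ it differs from $\ln(w/\rho)$ by at most $\rho^2e^{-D/\rho^2}$. For some $D=O(\log P)$, replacing each $z_j$ by $\Lambda(m\eta_j)-\Lambda(m\eta_m)$ therefore changes the monomial by at most $\nu/3$. The result is a polynomial in at most five of the numbers $m\eta_j$, with degree at most $4D$ and coefficient norm at most $2^{4D+8}$.

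Choose $C$ so that $K\ge8D$. Let $N_j$ count the votes for $y_j$, and let $(v)_a$ denote the falling factorial. For nonnegative integers $a_j$ with sum $a\le 4D$,

$$\mathbb E\Big[\frac{m^a\prod_j(N_j)_{a_j}}{(K)_a}\,\Big|\,\mathbf x\Big]=\prod_j(m\eta_j)^{a_j}.$$

Substituting term by term gives an unbiased estimator $U$ of the polynomial. Let $N_*$ be the total count of the labels involved. Since $(K)_a\ge(K/2)^a$,

$$|U|\le2^{4D+8}\max(1,2mN_*/K)^{4D}.$$

Given $\mathbf x$, the count $N_*$ is binomial with mean at most $5\rho K/m$. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb E(Y+a)^p\le(\mu+a)\mathbb E(Y+a+1)^{p-1}$ for $a\ge0$, and hence $\mathbb EY^p\le(\mu+p)^p$. It follows that

$$\mathbb EU^2\le S:=2^{8D+17}(10\rho+16Dm/K)^{8D}.$$

Clipping $U$ to $[-3S/\nu,3S/\nu]$ changes its mean by at most $\nu/3$. After rescaling, one query with error $\nu^2/(9S)$ estimates the clipped mean within $\nu/3$. This proves (a).

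(b) Split the votes into four groups of size $K'=\lfloor K/4\rfloor$. Let $\mathsf H_v=\int_0^1\frac{1-w^v}{1-w}dw$ be the $v$th harmonic number. If $Y$ is binomial with parameters $K'$ and $p$, then

$$\mathbb E\mathsf H_Y=\int_{1-p}^1\frac{1-w^{K'}}{1-w}\,dw=\mathsf H_{K'}+\ln p+\sum_{i>K'}\frac{(1-p)^i}{i}.$$

The last sum lies in $[0,e^{-pK'}]$ when $pK'\ge1$. Within one group, $\mathsf H_{N_j}-\mathsf H_{N_m}$ thus estimates $z_j$ with bias at most $e^{-\eta_{\min}K'}$, and is bounded by $1+\ln K'$. Use a different group for each factor of the monomial. The groups are independent given $\mathbf x$, so for large $C$ the product has bias at most $\nu/2$. One query estimates its mean within $\nu/2$. □

The need for more than four votes comes from the softmax. If $(\eta_1,\dots,\eta_{m-1})$ itself had the form (1), its monomials would be expectations of products of four vote indicators. Theorem 3 would then give polynomial time with $K=4$.

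## Lower Bounds for Classification from Votes

The cost in Theorem 4(a) comes from waiting for instances on which a few given labels collect logarithmically many votes. We now construct networks for which a wait of this order cannot be avoided.

### Hard Networks

The construction has three parameters: an even integer $M\ge4$, a positive multiple $b$ of $64$, and an amplitude $0<\alpha\le1/2$. Put $L=Mb$, $r=L/64$ and $n=2^{M/2}$. We require

$$\alpha^{-13L}\le m.\tag{4}$$

Let $Q$ be a prime with $b^M/2<Q\le b^M$, so that $Q\le2^L$. Let $H$ be the power of two with $n^2H\le Q<2n^2H$. For $f\in\mathbb Z_Q$, write $\chi_f(t)=\exp(2\pi\mathrm ift/Q)$. Call $f$ *high* if $f/Q$ is at distance at least $1/H$ from the integers.

**Lemma 5.** *There are nonzero $f_1,\dots,f_M\in\mathbb Z_Q$ with the following properties.*

*(i) Every residue equals $\sum_l\beta_lf_l$ for some nonnegative integers $\beta_l$ with sum at most $L$.*

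*(ii) Let $\Gamma$ be the set of nonzero residues $\sum_l\beta_lf_l$ with $\boldsymbol\beta\in\mathbb Z^M$ and $\|\boldsymbol\beta\|_1\le r$. Then $jf$ is high for all $f\in\Gamma$ and $1\le|j|\le n$.*

*Proof.* Take $f_l=gb^{l-1}$, where $g$ is a uniformly random nonzero residue. Expansion in base $b$ gives (i). The number of vectors $\boldsymbol\beta$ in (ii) is at most

$$2^M\binom{M+r}{M}\le\big(2e(1+b/64)\big)^M\le(b/5)^M.$$

If $\sum_l\beta_lb^{l-1}\not\equiv0$ and $1\le j\le n$, then $j\sum_l\beta_lf_l$ is uniform on the nonzero residues. Fewer than $4n^2$ of these fail to be high, so the failure probability is at most $8n^2/b^M$. A union bound gives total failure probability at most $8n^3/5^M=8(2^{3/2}/5)^M<1$. □

Let $\mathcal T$ be the set of functions on $\mathbb Z_Q$ of the form

$$\psi(t)=\sum_{l=1}^Mw_l\cos(2\pi f_lt/Q+\vartheta_l),\qquad\sum_l|w_l|\le1.$$

By (ii), a product of at most $r$ such functions contains only a constant and high frequencies. In contrast, logarithms recover every frequency, with controlled coefficients.

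**Lemma 6.** *There are $\psi_1,\dots,\psi_{Q-1}\in\mathcal T$ such that every $F:\mathbb Z_Q\to\mathbb R$ can be written as*

$$F=a_0+\sum_{j=1}^{Q-1}a_j\ln(1+\alpha\psi_j),\qquad |a_j|\le\alpha^{-12L}\|F\|_\infty\ \text{ for } j\ge1.$$

The proof is given in the appendices. Add the two functions $\psi_Q(t)=\cos(2\pi f_1t/Q)$ and $\psi_{Q+1}(t)=\sin(2\pi f_1t/Q)$. For each $j\le Q+1$, reserve two *informative* labels with probabilities $(1\pm\alpha\psi_j(t))/m$. Every other label, including $y_m$, has probability $1/m$. There are enough labels by Eq. (4). This defines a label distribution $\pi(t)$ for each $t\in\mathbb Z_Q$.

Let $\mathbf x$ be uniform on $\{0,1\}^m$. Read $n^2\log H\le m$ of its bits as $n^2$ independent uniform integers in $\{0,\dots,H-1\}$. Add these in groups of $n$ to obtain $X_1,\dots,X_n$. For high $f$, summing a geometric series gives

$$|\mathbb E\chi_f(X_i)|\le\big(H|\sin(\pi f/Q)|\big)^{-n}\le2^{-n}.\tag{5}$$

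For a secret $\mathbf s\in\{0,1\}^n$, put $t_{\mathbf s}(\mathbf x)=\sum_is_iX_i\in\{0,\dots,Q-1\}$ and $\eta_{\mathbf s}(\mathbf x)=\pi(t_{\mathbf s}(\mathbf x))$.

**Lemma 7.** *On $\{0,1\}^m$, each $\eta_{\mathbf s}$ is $2$-balanced and agrees with a member of $\mathcal F(m,m,m)$. Its Bayes classifier is correct with probability at least $(1+\alpha/\sqrt2)/m$.*

*Proof.* Use the hidden units $h_i=\sigma(t_{\mathbf s}-i+1)$ for $1\le i<Q$. Their weights and biases are bounded by $Q$. Together with the constant, they form a basis of the functions of $t\in\{0,\dots,Q-1\}$.

Each log-odds is $0$ or $\ln(1\pm\alpha\psi_j(t))$, so Eq. (1) holds. The entries of $W$ are first or second differences of these functions, and are bounded by $4\ln2$. By Lemma 6, $h_i=a_0+\mathbf a\cdot\mathbf z$ for all $t$, with $\|\mathbf a\|_\infty\le Q\alpha^{-12L}\le m$. Linear independence forces $\mathbf a^\top W$ to be the $i$th unit vector. These rows form the required left inverse.

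Balance follows from $\alpha\le1/2$. The last claim follows from $\max(|\psi_Q|,|\psi_{Q+1}|)\ge1/\sqrt2$. □

Let $\mathbb P_{\mathbf s}$ be the law of an example. Define a reference law $\mathbb P_\varnothing$ by drawing $t$ uniformly from $\mathbb Z_Q$, independently of $\mathbf x$, and then drawing $K$ votes from $\pi(t)$. Each $\psi_j$ has mean zero, so under $\mathbb P_\varnothing$ every classifier predicts the first vote with probability exactly $1/m$.

The informative labels have total probability $2(Q+1)/m$, whatever $t$ is. The probability $p_j$ of more than $j$ informative votes is thus the same under all these laws, and

$$p_j\le(4QK/m)^{j+1},\qquad p_j=0\ \text{ if }K\le j.\tag{6}$$

Suppose $\mathbf y$ has at most $j\le r$ informative votes. The Fourier coefficients of a member of $\mathcal T$ have $\ell_1$ norm at most one. Multiplying out gives

$$\mathbb P(\mathbf y\mid t)=m^{-K}\Big(c_0+\sum_{f\in\Gamma}c_f\chi_f(t)\Big),\qquad|c_0-1|+\sum_{f\in\Gamma}|c_f|\le(1+\alpha)^j-1,\tag{7}$$

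where the coefficients depend on $\mathbf y$.

### Statistical Query Algorithms

**Theorem 8.** *Let $m$ be large. Suppose an SQ algorithm achieves excess error $1/(4m)$ for every $2$-balanced $\eta\in\mathcal F(m,m,m)$ under the uniform distribution on $\{0,1\}^m$.*

*(a) If $K\le c\log m$, its cost is at least $2^{m^c}$.*

*(b) If $K\le m/2^{C(\log\log m)^2}$, its cost is at least $m^{c\log(m/K)}$.*

*Proof.* Take $\alpha=1/2$. We first show that cost $T$ is insufficient whenever

$$T\ge20m,\qquad p_r\le\frac1{4T},\qquad32QT^3\le2^n.\tag{8}$$

For a query $\varphi$, let $G(\mathbf x,t)=\sum_{\mathbf y}\varphi(\mathbf x,\mathbf y)\mathbb P(\mathbf y\mid t)$, where the sum runs over sequences with at most $r$ informative votes. By Eq. (7),

$$G(\mathbf x,t)=G_0(\mathbf x)+\sum_{f\in\Gamma}G_f(\mathbf x)\chi_f(t).$$

Since $|G|\le1$, Parseval's identity gives $\sum_f|G_f(\mathbf x)|^2\le1$. Averaging over uniform $t$ leaves only $G_0$, so

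$$|\mathbb E_{\mathbf s}\varphi-\mathbb E_\varnothing\varphi|\le2p_r+|\Delta_{\mathbf s}|,\qquad\Delta_{\mathbf s}=\sum_{f\in\Gamma}\mathbb E\big[G_f(\mathbf x)\chi_f(t_{\mathbf s}(\mathbf x))\big].$$

Fix $f\in\Gamma$. By independence of the $X_i$ and Eq. (5), the $2^n$ unit vectors $\chi_f(t_{\mathbf s})$ have pairwise inner products of modulus at most $2^{-n}$. Their Gram matrix therefore has norm at most $2$. With the Cauchy–Schwarz inequality, this gives

$$\sum_{\mathbf s}|\Delta_{\mathbf s}|^2\le Q\sum_{f\in\Gamma}2\,\mathbb E|G_f|^2\le2Q.$$

Hence $|\mathbb E_{\mathbf s}\varphi-\mathbb E_\varnothing\varphi|\le1/T$ for all but at most $8QT^2$ secrets.

Let the oracle answer $\mathbb E_\varnothing\varphi$ whenever this is allowed. Fix the random bits of the algorithm, and consider the run in which every answer has this form. Regard the event that its output predicts the first vote as one more query. For all but $8QT^2(T+1)\le2^n/2$ secrets, this run is the actual one and its output has accuracy at most $1/m+1/T\le1.05/m$. The Bayes accuracy exceeds $1.35/m$ by Lemma 7. Averaging over the random bits, the algorithm fails with probability at least $1/2$ on some secret.

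It remains to choose parameters.

(a) Take $b=64$, and let $M$ be the largest even integer allowed by Eq. (4). Then $r=M=\Theta(\log m)$ and $n=m^{\Omega(1)}$. For $K\le r$ we have $p_r=0$, and Eq. (8) holds with $T=2^{n/4}$.

(b) Let $M$ be the smallest even integer with $n\ge\log^3m$, and let $b$ be the largest multiple of $64$ allowed by Eq. (4). Then $r=\Theta(\log m)$ and $Q=2^{O((\log\log m)^2)}$. For large $C$ we have $m/K\ge16Q^2$, so Eq. (6) gives $p_r\le(K/m)^{r/2}$. Take $T=(m/K)^{r/4}$. Then $p_r\le T^{-2}$ and $20m\le T\le2^{\log^2m}$, so Eq. (8) holds. □

In the middle range of Table 1 we have $m/K\ge\log m$, so the bound of Theorem 4(a) is $m^{O(\log(m/K))}$. Theorem 8(b) matches it.

### General Algorithms

We use the subexponential form of the LWE assumption (Regev 2009), with binary secrets. Brakerski et al. (2013) relate binary secrets to uniform ones.

**Assumption.** *There are $\gamma\in(0,1)$, moduli $q=q(n)$ with $n+2\le q\le n^{O(1)}$, and symmetric noise variables $\zeta\in\mathbb Z_q$ with $\mathbb E\cos(2\pi\zeta/q)\ge1/2$, for which the following holds for all large $n$. No randomized circuit of size $2^{n^\gamma}$ distinguishes, with advantage $1/3$, independent samples $(\mathbf a,\mathbf a\cdot\mathbf s+\zeta)$ from uniform samples in $\mathbb Z_q^n\times\mathbb Z_q$. Here $\mathbf a$ is uniform, and $\mathbf s$ is drawn once, uniformly from $\{0,1\}^n$.*

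The next lemma converts LWE samples to any frequency in $\Gamma$ while keeping the same secret. Its proof is given in the appendices.

**Lemma 9.** *A randomized circuit of size $m^{O(1)}$ takes $f\in\Gamma$, a phase $\vartheta$, an integer $w\in\{1,\dots,n\}$ and a list of samples, and outputs $\mathbf x\in\{0,1\}^m$ with the following properties. If the samples are LWE samples whose secret $\mathbf s$ has Hamming weight $w$, the density of $\mathbf x$ with respect to the uniform law is within $O(n^22^{-n})$ in $L_1$ of*

$$1+\tfrac16\cos(2\pi ft_{\mathbf s}(\mathbf x)/Q+\vartheta).$$

*If the samples are uniform, it is within the same distance of $1$.*

**Theorem 10.** *Under the Assumption, consider any algorithm that achieves excess error $m^{-2}$ for every $2$-balanced $\eta\in\mathcal F(m,m,m)$ under the uniform distribution on $\{0,1\}^m$. The following bounds hold for large $m$, with constants depending on $\gamma$.*

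*(a) If $K\le c\log m/\log\log m$, its time is at least $2^{m^{c/\log2K}}$.*

*(b) If $K\le m/2^{C(\log\log m)^2}$, its time is at least $m^{c\log(m/K)/\log\log m}$.*

*Proof.* Let $j\le r$ satisfy $\alpha j\le1/8$. We simulate one example as follows. Draw $\mathbf y$ as under $\mathbb P_\varnothing$, and abort if it has more than $j$ informative votes. Otherwise compute the coefficients in Eq. (7). Since $e^{1/8}-1<1/7$, they satisfy $6\sum_{f\in\Gamma}|c_f|\le c_0$. Choose $f\in\Gamma$ with probability $6|c_f|/c_0$, and generate $\mathbf x$ by Lemma 9 with $\vartheta=\arg c_f$. With the remaining probability, take $\mathbf x$ uniform.

A retained sequence $\mathbf y$ is drawn with probability $m^{-K}c_0$. Given LWE samples and the correct weight, the joint density of $(\mathbf x,\mathbf y)$, up to the error in Lemma 9, is

$$m^{-K}\Big(c_0+\sum_{f\in\Gamma}|c_f|\cos(2\pi ft_{\mathbf s}(\mathbf x)/Q+\arg c_f)\Big).$$

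Taking real parts in Eq. (7) shows that this equals $\mathbb P(\mathbf y\mid t_{\mathbf s}(\mathbf x))$. The simulated example is thus within $O(p_j+n^22^{-n})$ of $\mathbb P_{\mathbf s}$ in total variation. Given uniform samples, it is equally close to $\mathbb P_\varnothing$. The frequencies and the functions $\psi_i$ are built into the circuit. Computing with $m^{O(1)}$ bits makes rounding errors negligible.

Suppose the learner runs in time $T\ge m^5$, and that

$$nT(p_j+n^22^{-n})=o(1).\tag{9}$$

For each $w=1,\dots,n$, run it for at most $T$ steps on simulated examples. Then measure how often its classifier predicts the first vote on $m^5$ fresh simulated examples. Declare "LWE" if some measured accuracy exceeds $(1+\alpha/4)/m$.

Under $\mathbb P_\varnothing$ every accuracy is $1/m$. Under $\mathbb P_{\mathbf s}$, with probability at least $2/3$, the accuracy is at least

$$(1+\alpha/\sqrt2)/m-m^{-2}\ge(1+\alpha/2)/m,$$

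where we used $\alpha\ge m^{-1/13}$. The secret is zero with probability $2^{-n}$. By Hoeffding's inequality and Eq. (9), the test has advantage at least $2/3-o(1)$. Its size is $T^{O(1)}$, which contradicts the Assumption if $\log T=o(n^\gamma)$.

(a) Take $j=K$, $\alpha=1/(8K)$ and $b=64$. Let $M$ be the largest even integer allowed by Eq. (4). Then $r=M=\Theta(\log m/\log2K)$, which is at least $K$ for small $c$, and $p_j=0$. Also $n=m^{\Theta(1/\log2K)}$ exceeds every fixed power of $\log m$. All conditions hold for $T=2^{n^{\gamma/2}}$.

(b) Let $M$ be the smallest even integer with $n^\gamma\ge\log^3m$. Take $j=r$ and $\alpha=1/(8r)$, with $b$ the largest multiple of $64$ allowed by Eq. (4). Then $r=\Theta(\log m/\log\log m)$ and $Q=2^{O((\log\log m)^2)}$. For large $C$ and $T=(m/K)^{r/4}$, we have $p_r\le T^{-2}$ and $m^5\le T\le2^{\log^2m}$. All conditions hold again. □

## Conclusion

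For balanced softmax ReLU networks with a well-conditioned, full-rank output matrix, single labels suffice statistically, while the number of votes governs the cost of learning. In the SQ model, that cost drops from $2^{m^{\Omega(1)}}$ to quasi-polynomial at $\Theta(\log m)$ votes. It then follows $m^{\Theta(\log(m/K))}$, and becomes polynomial at $m^{1\pm o(1)}$ votes. Under subexponential LWE, the last threshold holds for all algorithms.

Three gaps remain. We do not determine the constant in the logarithmic threshold. We do not determine the cost for $m/2^{C(\log\log m)^2}<K<m\log m$. For general algorithms our lower bounds are weaker than the SQ bounds, by a factor $\log\log m$ in the exponent in the middle range.

## Appendices

### Proof of Equation (3)

*Proof.* Put $v=h-\sigma(u)$. Then $h(h-u)=v(v+|u|)$, so the claim is

$$\lambda v^2(v+|u|)^2+\tau\ge v^2+Rv.$$

For $-R\le v\le0$, the right side is nonpositive. Otherwise let $w>0$ be the distance from $v$ to $[-R,0]$. Then $v^2+Rv=w(w+R)$ and $v(v+|u|)\ge w^2$. Put $w_0=\tau/(2R)$. If $w\le w_0$, then $w(w+R)\le2Rw\le\tau$. If $w>w_0$, then

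$$w(w+R)\le(w_0^{-2}+Rw_0^{-3})w^4\le2Rw_0^{-3}w^4=\lambda w^4.\qquad\square$$

### Proof of Lemma 6

*Proof.* Write $\ell_\psi=\ln(1+\alpha\psi)$ and $\langle\xi,F\rangle=\sum_t\xi(t)F(t)$. Let $\xi:\mathbb Z_Q\to\mathbb R$ satisfy $\sum_t\xi(t)=0$ and $\sum_t|\xi(t)|=1$. We first show that

$$\delta:=\max_{\psi\in\mathcal T}|\langle\xi,\ell_\psi\rangle|\ge\alpha^{12L}.\tag{10}$$

Put $\delta'=\delta+\alpha^{12L}$ and fix $\psi\in\mathcal T$. For $w\in[-1,1]$ we have $w\psi\in\mathcal T$. Truncating the series of the logarithm shows that

$$p(w)=\sum_{j=1}^{12L}\frac{(-1)^{j+1}\alpha^j}{j}\langle\xi,\psi^j\rangle w^j$$

is bounded by $\delta'$ on $[-1,1]$. Bernstein's growth inequality for polynomials gives, for complex $w$,

$$|p(w)|\le\delta'\big(|w|+\sqrt{1+|w|^2}\big)^{12L}\le\delta'e^{12L|w|}.$$

Cauchy's estimate on the circle $|w|=1/12$ now yields

$$|\langle\xi,\psi^j\rangle|\le L(12e/\alpha)^L\delta'\qquad(1\le j\le L).\tag{11}$$

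Let $f\ne0$. Write $f=\sum_l\beta_lf_l$ as in Lemma 5(i), and put $j=\sum_l\beta_l$. Take

$$\psi(t)=\sum_l\frac{\beta_l}{j}\cos(2\pi f_lt/Q+\vartheta_l)$$

with independent uniform phases. Expanding the $j$th power gives

$$\mathbb E_{\boldsymbol\vartheta}\big[\psi^je^{-\mathrm i\boldsymbol\beta\cdot\boldsymbol\vartheta}\big]=\frac{j!}{(2j)^j}\prod_l\frac{\beta_l^{\beta_l}}{\beta_l!}\cdot\chi_f.$$

The factor in front of $\chi_f$ is at least $(2e)^{-j}$. By Eq. (11), $|\langle\xi,\chi_f\rangle|\le L(24e^2/\alpha)^L\delta'$. The coefficient at $f=0$ vanishes. Fourier inversion, together with $Q,L\le2^L$ and $96e^2<2^{10}\le\alpha^{-10}$, gives

$$1=\sum_t|\xi(t)|\le Q\max_f|\langle\xi,\chi_f\rangle|\le(96e^2/\alpha)^L\delta'\le\alpha^{-11L}\delta'.$$

Thus $\delta\ge\alpha^{11L}-\alpha^{12L}\ge\alpha^{12L}$, which is Eq. (10).

Now work in the $(Q-1)$-dimensional space of real functions modulo constants, with the quotient supremum norm. Its dual consists of the zero-sum functions with the $\ell_1$ norm. By Eq. (10) and the separation theorem, the convex hull of the compact set $\{\pm\ell_\psi:\psi\in\mathcal T\}$ contains the ball of radius $\alpha^{12L}$.

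Following the usual construction of an Auerbach basis, choose $\psi_1,\dots,\psi_{Q-1}$ to maximize $|\det(\ell_{\psi_1},\dots,\ell_{\psi_{Q-1}})|$. By Cramer's rule, every $\ell_\psi$ is a combination of these vectors with coefficients in $[-1,1]$. The same holds for every point of the convex hull. Rescaling proves the lemma. □

### Proof of Lemma 9

*Proof.* Let

$$\mathsf F(v)=\sum_{|j|\le n}\Big(1-\frac{|j|}{n+1}\Big)e^{2\pi\mathrm ijv}\ge0$$

be the Fejér kernel. Define an ideal joint law of $(\mathbf x,\mathbf a)$ by taking $\mathbf x$ uniform and, independently for each $i$,

$$\mathbb P(a_i=a\mid\mathbf x)=\frac1q\mathsf F\Big(\frac aq-\frac{fX_i}{Q}\Big),\qquad a\in\mathbb Z_q.$$

Since $q\ge n+2$, orthogonality of characters shows that these probabilities sum to one, and that

$$\mathbb E\big[e^{2\pi\mathrm ia_i/q}\mid\mathbf x\big]=\frac n{n+1}\chi_f(X_i).$$

By Lemma 5(ii) and Eq. (5), $|q\,\mathbb P(a_i=a)-1|\le n2^{-n}$. The $a_i$ are independent, so $\mathbf a$ is within $n^22^{-n}$ of uniform in total variation.

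Given a sample $(\mathbf a,v)$, draw $\mathbf x$ from its ideal conditional law given $\mathbf a$. This takes time $m^{O(1)}$, since the groups of bits are independent and each $X_i$ has at most $Q$ values. The resulting pair $(\mathbf x,\mathbf a)$ is within $n^22^{-n}$ of the ideal law. Under that law, if $v=\mathbf a\cdot\mathbf s+\zeta$ and $\mathbf s$ has weight $w$, then

$$\mathbb E\big[e^{2\pi\mathrm iv/q}\mid\mathbf x\big]=\omega\,\chi_f(t_{\mathbf s}(\mathbf x)),\qquad\omega=\Big(\frac n{n+1}\Big)^w\mathbb E\cos\frac{2\pi\zeta}q\ge\frac1{2e}>\frac16.$$

Accept $\mathbf x$ with probability

$$\frac12\Big(1+\frac1{6\omega}\cos(2\pi v/q+\vartheta)\Big).$$

Under the ideal law, the acceptance probability given $\mathbf x$ is half the density in the statement. Its mean is $\frac12+O(2^{-n})$, by Eq. (5) and $\mathbf s\ne0$. If instead $v$ is uniform and independent of $\mathbf a$, the acceptance probability given $\mathbf x$ is exactly $1/2$. Repeat until acceptance, for at most $2n$ trials. In both cases the output is within $O(n^22^{-n})$ of the stated density. □
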